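# Optimal rates of social learning in the presence of irrational agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider agents that choose in sequence between two hypotheses, using a private signal and all earlier decisions, when some unidentified agents are irrational. The signals are conditionally i.i.d. with distinct, mutually absolutely continuous laws, and the rational agents follow an agreed policy. Wang and Djurić proved that a random policy yields asymptotic learning when irrational agents occur independently with a known probability and toss coins of known bias. We find the optimal rate in that model and in two much less restrictive ones.

In the original model, we determine the smallest constant $\kappa$ for which the $n$th rational agent can have error probability at most $(\kappa+o(1))/n$, and we attain it with a deterministic policy. If the $\chi^2$ divergence of the signal laws is finite, then $\kappa>0$, and the error of the random policy is at least of order $n^{-1/2}$.

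Next, let the positions and decisions of the irrational agents be arbitrary but fixed in advance. Suppose that, for known $\delta$ and $\nu$, at least $\delta t^\nu$ of the first $t$ agents are rational for all large $t$. For $1/2<\nu\le1$ we achieve error $O(n^{1-2\nu})$, which is the optimal worst-case order when the $\chi^2$ divergence is finite. For $\nu<1/2$ the worst-case error does not vanish.

Finally, let each agent be irrational independently with known probability $\xi>0$, and let the irrational agents react arbitrarily to earlier decisions. Learning can be guaranteed if and only if $\xi<\Delta/(1+\Delta)$, where $\Delta$ is the total variation distance of the signal laws. The optimal worst-case error then has order $n^{-\gamma}$ with $\gamma=1-\log_2(1+\xi)$.

*Keywords:* social learning, sequential decision making, irrational agents, rate of convergence, common randomness

## 1. Introduction

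An agent that learns from earlier decisions must decide how far to trust the agents that made them. In this work, agents choose one after another between hypotheses $\mathcal H_0$ and $\mathcal H_1$, every decision is public, and some decisions come from irrational agents that cannot be identified. We ask how small the error probability of a rational agent can be, and how the answer depends on what is known about the irrational ones.

The question arises in sensor networks, where one-bit decisions are relayed by devices that may be faulty or compromised [2]. It also arises in social systems, where the record of past choices may contain mistaken or fake entries [3, 4].

It is well known that myopic Bayesian agents can herd on the wrong hypothesis when the log-likelihood ratio (LLR) of the signals is bounded [5, 6], and that they learn the truth when it is unbounded [7]. Wang and Djurić [1] studied a system in which each agent is irrational with probability $\xi$ and then decides 1 with probability $\eta$. Their main result (Theorem 2 of [1]) is that the expected social belief in the true hypothesis tends to one if the rational agents draw their decisions from their posteriors. This holds even with a bounded LLR. The result requires $\xi$ and $\eta$ to be known, and it gives no rate.

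Rates have mostly been studied without irrational agents. For myopic agents with an unbounded LLR, see [8, 9], and for interventions by a planner, see [10]. The sharp result closest to ours is due to Peres, Rácz, Sly and Stuhl [11]. There, signals are binary and symmetric, and each agent follows its own signal with a prescribed probability and is myopic otherwise. The best such schedule has error $\kappa_\star/n$ for an explicit $\kappa_\star$. Misspecified probabilities and worst-case placement of the agents that follow their signals are treated in [12]. Cheng, Hann-Caruthers and Tamuz [13] gave a deterministic protocol with polynomially small error, in which earlier decisions select the agents that reveal their signals.

With corrupted decisions, Zhang, Chong, Pezeshki and Moran [14] analyzed myopic agents whose broadcasts are randomly flipped. Zhao [15] characterized the garblings of the history under which Bayesian agents learn. In particular, when the other records are replaced by coin tosses, the number of genuine ones must grow faster than the square root of the total. Both works assume an unbounded LLR and a known noise mechanism. We are not aware of earlier rates that are optimal over all policies when irrational agents are present.

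In this paper, we treat three models of irrational behavior. As with the random policy of [1], the rational agents cooperate rather than maximize their own payoffs. Unlike that policy, ours may depend on the whole history. The contributions are the following.

1. In the model of [1], we find the optimal constant in the rate $1/n$ for every pair of mutually absolutely continuous signal laws. One deterministic policy attains it under both hypotheses, and its expected social belief converges at rate $o(1/n)$ (Theorem 1).
2. We allow the irrational agents to have arbitrary unknown positions and decisions, provided that these do not react to the rational agents. Any known positive lower bound on the fraction of rational agents still permits error $O(1/n)$. More generally, a known lower bound of order $t^\nu$ on their number among the first $t$ agents permits error $O(n^{1-2\nu})$ for $\nu>1/2$. This order is optimal under a finite $\chi^2$ divergence, and $\nu<1/2$ is not enough for a worst-case guarantee (Theorem 2).
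3. We allow randomly placed irrational agents to react arbitrarily to the history. Below a sharp threshold on $\xi$, the optimal worst-case error has exponent $1-\log_2(1+\xi)$, whatever the signal laws (Theorem 3).

The difficulty is the same in all three cases. If an agent secretly consults its signal with a small probability $p$, then the noise reduces the information in its decision to order $p^2$. The agents that consult their signals should therefore be publicly known. Yet no agent should be chosen with high probability, so the choice must be random, and the only public source of randomness is the corrupted history. The rate depends on how much control the irrational agents have over this source.

Several ingredients come from earlier work. The converse arguments follow the change-of-measure method of Lai and Robbins [16], and the first policy runs an adaptive sequential test in the manner of Chernoff [17]. The second policy uses shared randomness against an oblivious opponent, as for arbitrarily varying channels [18], and extracts that randomness by a union bound, as in [19]. The third policy adapts the tree of [13]. Its threshold is the classical one for contaminated tests [20, 21]. The number $\log_2(2/(1+\xi))$ is known as the limit on the min-entropy rate that can be obtained from a Santha–Vazirani source [22, 23]. Our Lemma 4 extends the boosting inequality of [23] to history-dependent biases, using the power-mean induction of [24].

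Section 2 describes the models and Section 3 the policies. Section 4 contains the theorems and their proofs. Section 5 gives numerical examples, and Section 6 concludes.

## 2. Problem formulation

Agent $A_n$, $n\in\mathbb N^+$, observes the decisions $\alpha_{1:n-1}\in\{0,1\}^{n-1}$ and a private signal $y_n$. Under $\mathcal H_k$ the signals are i.i.d. with density $\phi_k$ and law $\Phi_k$. We assume that $\Phi_0\ne\Phi_1$ and that both densities are positive on the signal space. The LLR may be bounded or unbounded. Let

$$B_*=\{\phi_1>\phi_0\},\qquad \Delta=\Phi_1(B_*)-\Phi_0(B_*)\in(0,1),\qquad \chi=\int\frac{(\phi_0-\phi_1)^2}{\phi_1}.$$

The divergence $\chi$ is finite, for example, for a bounded LLR and for Gaussian signals with a common variance. We assume $\chi<\infty$ only where we say so.

A *policy* specifies the probability $\psi_n(x,y)$ that a rational $A_n$ decides 1 after history $x$ and signal $y$. Put $q_k(x)=\int\psi_n(x,y)\phi_k(y)\,dy$. The error probabilities of a rational $A_n$ are

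$$e_n^{(1)}=\mathbb E_1[1-q_1(\alpha_{1:n-1})],\qquad e_n^{(0)}=\mathbb E_0[q_0(\alpha_{1:n-1})],$$

where $\mathbb P_k$ and $\mathbb E_k$ refer to $\mathcal H_k$. The social belief is $\pi_n=p(\mathcal H_1\mid\alpha_{1:n})$, computed with equal priors.

The following facts hold after every history. First,

$$|q_1-q_0|\le\Delta,\qquad (q_1-q_0)^2\le\chi\,(1-q_1).\tag{1}$$

The second inequality is the Cauchy–Schwarz inequality applied to $\int(1-\psi_n)(\phi_0-\phi_1)$. Next, for every $L>0$ we have $q_1\le Lq_0+\Phi_1(\phi_1>L\phi_0)$, and similarly with the hypotheses or the decisions interchanged. Hence, uniformly over policies and histories,

$$q_0\to0\iff q_1\to0,\qquad q_0\to1\iff q_1\to1.\tag{2}$$

We consider three models.

**Model I (known random behavior [1]).** Each agent is irrational independently with probability $\xi\in(0,1)$ and then decides 1 with probability $\eta\in(0,1)$. Both numbers are known. The action likelihood, that is, the conditional probability of $\alpha_n=1$ under $\mathcal H_k$, is $l_n^{(k)}=\xi\eta+(1-\xi)q_k$.

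**Model II (arbitrary fixed behavior).** An unknown *pattern* specifies which agents are irrational and what each of them decides. It may be chosen with knowledge of the policy and of the true hypothesis. For real $t\ge1$, let $r(t)$ be the number of rational agents with index at most $t$. Given known $\delta\in(0,1)$ and $\nu\in(0,1]$, a pattern is *dense at $n$* if

$$r(t)\ge\delta t^\nu\quad\text{for all }t\in[n^{1/8},n].\tag{3}$$

If the inequality holds for all large $t$, then the pattern is dense at all large $n$. Let $E_n^{\rm II}$ be the maximum of $e_n^{(k)}$ over $k$ and over the patterns that are dense at $n$. Making $A_n$ rational preserves (3) and does not change $e_n^{(k)}$, so this is the worst-case error of a rational agent.

**Model III (arbitrary reactive behavior).** Each agent is irrational independently with known probability $\xi\in(0,1)$. An irrational agent decides 1 with probability $\eta(x)\in[0,1]$, where $x$ is the history and the *behavior* $\eta(\cdot)$ is unknown. Under $\mathcal H_k$, the action likelihood can thus be any point of

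$$J_k(x)=[(1-\xi)q_k(x),\ (1-\xi)q_k(x)+\xi].\tag{4}$$

Let $E_n^{\rm III}$ be the supremum of $e_n^{(k)}$ over $k$ and over behaviors.

We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $d(u,v)$ for the divergence between Bernoulli laws with means $u$ and $v$. We use the standard bounds $2(u-v)^2\le d(u,v)\le (u-v)^2/(v(1-v))$. If $Q_0,Q_1$ are laws of $\alpha_{1:N}$ with action likelihoods $l_n^{(0)},l_n^{(1)}$, then the chain rule gives

$$D(Q_1\|Q_0)=\sum_{n\le N}\mathbb E_{Q_1}\,d\big(l_n^{(1)},l_n^{(0)}\big).\tag{5}$$

Logarithms are natural unless a base is shown.

## 3. Decision making policies

In each policy, a few agents *probe*, which means that they decide on the basis of their signals. The history determines which agents probe, and the others follow the evidence that the probes provide. Irrational agents ignore these instructions, but their decisions are processed like all others.

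### 3.1. Policy for known random behavior

For a set $B$ of signals, let $l_k(B)=\xi\eta+(1-\xi)\Phi_k(B)$. This is the action likelihood of the rule "decide 1 if $y_n\in B$". Define

$$\kappa_1=\inf_B\frac{1-\Phi_1(B)}{d(l_1(B),l_0(B))},\qquad \kappa_0=\inf_B\frac{\Phi_0(B)}{d(l_0(B),l_1(B))},\tag{6}$$

where $B$ ranges over the measurable sets with $\Phi_1(B)\ne\Phi_0(B)$. Thus $\kappa_k$ is the least cost, in errors, of one unit of information under $\mathcal H_k$. Since $l_k(B)(1-l_k(B))\ge\xi^2\eta(1-\eta)$, it follows from (1) that $\kappa_1>0$ when $\chi<\infty$.

For each $k$, choose sets $B_k^j$ whose ratios in (6) tend to $\kappa_k$ as $j\to\infty$. By repeating terms of the sequence, we may assume that

$$|\Phi_1(B_k^j)-\Phi_0(B_k^j)|\ge j^{-1/4}\quad\text{for all large }j.\tag{7}$$

Let $T_j=\lceil e^{j^2}\rceil$ and $b_j=(j+3)^2$. *Epoch $j$* consists of the agents with $T_j\le n<T_{j+1}$. Put $W_j=\{T_j+j^3,\dots,T_{j+1}-j^3\}$. Since $\sum_{t\in W_j}1/t=2j+1+o(1)$, we can fix $j_0$ such that this sum is at least $2j$ for all $j\ge j_0$.

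**Algorithm I.** The agents maintain a public score $S$, initially zero. An agent that does not probe decides 1 if $S>0$ and 0 otherwise. Nobody probes before epoch $j_0$. Epoch $j\ge j_0$ proceeds as follows.

1. The first $j^3$ agents do not probe. Their decisions determine an index $\tau_j\in W_j$, as explained below.
2. Starting with $A_{\tau_j}$, successive agents probe as long as $|S|<b_j$ and fewer than $j^3$ probes have been made in the epoch.
3. A probing agent uses $B=B_1^j$ if $S>0$ and $B=B_0^j$ otherwise, and decides 1 if its signal lies in $B$. The score increases by $\log\frac{l_1(B)}{l_0(B)}$ after a decision 1, and by $\log\frac{1-l_1(B)}{1-l_0(B)}$ after a decision 0.

Given the earlier history, the $j^3$ decisions in step 1 are i.i.d. with mean $\xi\eta$ or $1-\xi(1-\eta)$. Their law is known and is the same under both hypotheses. Every binary word has probability at most $\rho^{j^3}$, for a constant $\rho<1$.

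List the words and assign them to the first $t\in W_j$ until their total probability reaches $1/(2jt)$. Then continue with the next $t$. These targets sum to at least one, so every word is assigned. This defines $\tau_j$, and

$$\mathbb P_k(\tau_j=t\mid\alpha_{1:T_j-1})\le\frac1{2jt}+\rho^{j^3}.\tag{8}$$

The policy is deterministic. The irrational agents supply the randomness in $\tau_j$.

### 3.2. Policy for fixed patterns

Let $1/2<\nu\le1$, and set

$$\theta=\frac{\Delta\delta(2\nu-1)}{16},\qquad K=\frac4{\theta^2},\qquad p_t=\min\{1/4,\ Kt^{1-2\nu}\}.$$

Define $u(y)=\mathbf 1\{y\in B_*\}-\frac12(\Phi_0(B_*)+\Phi_1(B_*))$. Then $|u|\le1$, and $u(y_t)$ has mean $\Delta/2$ under $\mathcal H_1$ and $-\Delta/2$ under $\mathcal H_0$.

Let $N_j=2^{2^j}$ for $j\ge0$. *Window $j$* consists of the agents with $N_j<t\le N_{j+1}=N_j^2$. A *schedule* assigns a value $\sigma_t\in\{-1,0,1\}$ to every agent in the window.

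**Algorithm II.** Agents $A_1$ and $A_2$ decide 1, and $V_{-1}=0$. Window $j$ proceeds as follows.

1. Its schedule is $h_j(\alpha_{1:N_j})$, where $h_j$ is a fixed map chosen in Lemma 3.
2. If $\sigma_t\ne0$, then $A_t$ probes by deciding 1 with probability $(1+\sigma_tu(y_t))/2$.
3. If $\sigma_t=0$, then $A_t$ decides $V_{j-1}$ with probability $1-p_t$ and $1-V_{j-1}$ with probability $p_t$.
4. At the end of the window, the *verdict* is $V_j=\mathbf 1\{U_j>0\}$, where
$$U_j=\sum_{N_j<t\le N_{j+1}}t^{\nu-1}\sigma_t(2\alpha_t-1).$$

The rare deviations in step 3 make the history unpredictable, and therefore the later schedules too. The signs $\sigma_t$ then cancel the contributions of the irrational agents on average.

### 3.3. Policy for reactive agents

Suppose that $g=(1-\xi)\Delta-\xi>0$, and let $m=\lceil2/g^2\rceil$. Divide the agents into consecutive groups of size $m+1$, numbered $v=1,2,\dots$. Group $v$ has *depth* $\lfloor\log_2v\rfloor$.

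**Algorithm III.** Group 1 is active.

1. In an active group $v$, each of the first $m$ agents probes by deciding $\mathbf 1\{y_n\in B_*\}$.
2. The last agent of that group tosses a fair coin. If its decision is $a$, then group $2v+a$ becomes active.
3. An agent in an inactive group of depth $i$ averages the $mi$ probe decisions made at smaller depths. It decides 1 if the average exceeds $\frac{1-\xi}{2}(\Phi_0(B_*)+\Phi_1(B_*))+\frac\xi2$, and 0 otherwise.

Exactly one group is active at each depth.

## 4. Analysis

We begin with a bound on the information that the history must contain if the next agent is to be accurate.

**Lemma 1.** *There is a constant $c_0>0$, depending only on $\Phi_0$ and $\Phi_1$, with the following property. Fix a policy, laws $Q_0,Q_1$ on $\{0,1\}^N$, and $0<\varepsilon\le1/2$. If $\mathbb E_{Q_1}[1-q_1]\le\varepsilon$ and $\mathbb E_{Q_0}[q_0]\le\varepsilon$, then*

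$$D(Q_1\|Q_0)\ge(1-2\varepsilon)\log(c_0/\varepsilon)-\log2.$$

*Proof:* Let $F=\{x:q_1(x)\ge1/2\}$. By (2), there is $c_0>0$ such that $q_0\ge c_0$ on $F$. Markov's inequality gives $Q_1(F)\ge1-2\varepsilon$ and $Q_0(F)\le\varepsilon/c_0$. By data processing,

$$D(Q_1\|Q_0)\ge d(Q_1(F),Q_0(F))\ge Q_1(F)\log\frac1{Q_0(F)}-\log2,$$

and the claim follows. $\square$

### 4.1. Known random behavior

We first show that the random policy of [1] is slow. Under that policy, a rational $A_n$ decides 1 with probability $\beta_n=p(\mathcal H_1\mid\alpha_{1:n-1},y_n)$.

**Proposition 1.** *In Model I with $\chi<\infty$, the random policy satisfies $\mathbb E_1[1-\pi_n]\ge c/\sqrt n$ and $e_n^{(1)}\ge c/\sqrt n$ for some $c>0$.*

*Proof:* Let $R_n=\pi_n/(1-\pi_n)$, and write $\pi=\pi_{n-1}$. By Bayes' rule,

$$0\le q_1-q_0=\int(\beta_n-\pi)(\phi_1-\phi_0)=\pi(1-\pi)\int\frac{(\phi_1-\phi_0)^2}{\pi\phi_1+(1-\pi)\phi_0}\le(1-\pi)\chi.$$

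Hence $R_{n-1}|l_n^{(1)}-l_n^{(0)}|\le\chi$.

Write $R_n=R_{n-1}(1+Z)$. The action likelihoods are bounded away from 0 and 1, so $|Z|\le C|l_n^{(1)}-l_n^{(0)}|\le C$. Given the history, $Z$ has mean zero under $\mathcal H_0$. Therefore

$$\mathbb E_1[R_n^2\mid\alpha_{1:n-1}]=R_{n-1}^2\,\mathbb E_0[(1+Z)^3\mid\alpha_{1:n-1}]\le R_{n-1}^2+C'.$$

It follows that $\mathbb E_1R_n\le\sqrt{1+C'n}$. Jensen's inequality applied to $1-\pi_n=1/(1+R_n)$ proves the first bound.

For the second bound, note that $1-\beta_n\ge1-\pi_{n-1}$ whenever $y_n\notin B_*$. This event is independent of the history and has positive probability under $\mathcal H_1$. $\square$

The next lemma describes the score of Algorithm I. Let $S_j$ be its value at the end of epoch $j$, and let $L_j$ be the number of probes in that epoch. Put $d_j=d(l_1(B_1^j),l_0(B_1^j))$.

**Lemma 2.** *Let $G_j$ be the event that $S>0$ at the start of epoch $j$ and throughout it. For all large $j$,*

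$$\mathbb P_1(G_j^c)\le3e^{-(j+2)^2},\qquad \mathbb E_1L_j\le\frac{2j+O(1)}{d_j}+o(1).$$

*Proof:* The increments of $S$ are bounded in absolute value by a constant $c$ that depends only on $\xi$ and $\eta$. By induction, $|S_j|\le b_j+c$.

Under $\mathcal H_1$, the process $e^{-S}$ is a martingale with mean one. Thus $\mathbb P_1(S_j\le-b_j)\le e^{-b_j}$.

For a probe with action likelihoods $l_1,l_0$, the conditional mean of the factor by which $e^{-S/2}$ changes is

$$\sqrt{l_1l_0}+\sqrt{(1-l_1)(1-l_0)}\le\sqrt{1-(l_1-l_0)^2}\le\varrho_j,\qquad \varrho_j=e^{-(1-\xi)^2/(2\sqrt j)},$$

where we used (7). So $e^{-S/2}\varrho_j^{-i}$ is a supermartingale, where $i$ counts the probes made so far in epoch $j$. The event $|S_j|<b_j$ requires $L_j=j^3$. Consequently,

$$\mathbb P_1(|S_j|<b_j)\le\varrho_j^{\,j^3}e^{(b_j+b_{j-1}+c)/2}\le e^{-b_j}$$

for large $j$. Combining the two estimates gives

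$$\mathbb P_1(S_j<b_j)\le2e^{-b_j}.\tag{9}$$

By the maximal inequality for $e^{-S}$, a score of at least $b_{j-1}$ later falls to zero or below with probability at most $e^{-b_{j-1}}$. Together with (9) for epoch $j-1$, this proves the first claim.

Let $L_j^+$ count the probes of epoch $j$ that are made with a positive score. Each of them has conditional mean increment $d_j$, and every other probe has a nonnegative conditional mean increment. By (9) and $|S_{j-1}|\le b_{j-1}+c$, we have $\mathbb E_1S_{j-1}\ge b_{j-1}-o(1)$. Hence

$$d_j\,\mathbb E_1L_j^+\le\mathbb E_1[S_j-S_{j-1}]\le b_j+c-b_{j-1}+o(1)=2j+O(1).$$

Finally, $\mathbb E_1[L_j-L_j^+]\le j^3\,\mathbb P_1(G_j^c)=o(1)$. $\square$

**Theorem 1.** *Consider Model I.*

*(a) Algorithm I satisfies $\limsup_n n\,e_n^{(k)}\le\kappa_k$ for both $k=0$ and $k=1$. Moreover, $\mathbb E_1[1-\pi_n]=\mathbb E_0\pi_n=o(1/n)$.*

*(b) Every policy with $e_n^{(0)}+e_n^{(1)}\le n^{-1+o(1)}$ satisfies*

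$$\sum_{n\le N}e_n^{(k)}\ge(\kappa_k-o(1))\log N,\qquad k=0,1.$$

*Consequently,*

$$\min_{\text{policies}}\ \limsup_{n\to\infty}\ n\,\frac{e_n^{(0)}+e_n^{(1)}}2=\kappa:=\frac{\kappa_0+\kappa_1}2.$$

*Proof:* (a) Assume $\mathcal H_1$. The argument for $\mathcal H_0$ is the same with $-S$ in place of $S$.

Let $A_n$ belong to epoch $j$, and condition on the history before that epoch. The successive probe outcomes then have a law that depends on $S_{j-1}$ but not on $\tau_j$. So $L_j$ and $\tau_j$ are conditionally independent.

Agent $A_n$ is told to probe exactly when $\tau_j=n-i$ and $L_j>i$ for some $0\le i<j^3$. For all such $i$, the bound (8) at $t=n-i$ is $(1+o(1))/(2jn)$. Summing over $i$ gives

$$\mathbb P_1(A_n\text{ is told to probe})\le\frac{1+o(1)}{2jn}\,\mathbb E_1L_j.$$

When the score is positive, a rational agent errs with probability $1-\Phi_1(B_1^j)$ if it probes, and does not err otherwise. Since $n<T_{j+1}$, Lemma 2 gives $\mathbb P_1(G_j^c)=o(1/n)$. Therefore

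$$n\,e_n^{(1)}\le(1+o(1))\frac{1-\Phi_1(B_1^j)}{d_j}+o(1)\longrightarrow\kappa_1.$$

For the social belief, let $P_k$ be the law of $\alpha_{1:n}$ under $\mathcal H_k$, and let $S$ be the score after $A_n$ has decided. Then

$$\mathbb E_1[1-\pi_n]=\mathbb E_0\pi_n=\sum_x\frac{P_0(x)P_1(x)}{P_0(x)+P_1(x)}\le\sum_x\min\{P_0(x),P_1(x)\}.\tag{10}$$

The last sum is at most $\mathbb P_1(S\le0)+\mathbb P_0(S>0)$, which is $o(1/n)$.

(b) By symmetry, it is enough to treat $k=1$. By (6), every set $B$ satisfies $\kappa_1d(l_1(B),l_0(B))\le1-\Phi_1(B)$.

A randomized rule $\psi$ is the average over $w\in(0,1)$ of the rules with sets $\{\psi>w\}$. Since $d$ is jointly convex, it follows that

$$\kappa_1\,d\big(l_n^{(1)},l_n^{(0)}\big)\le1-q_1$$

after every history. By (5), $\sum_{n\le N}e_n^{(1)}\ge\kappa_1D(P_1\|P_0)$, where $P_k$ is now the law of $\alpha_{1:N}$. Lemma 1 with $\varepsilon=N^{-1+o(1)}$ shows that $D(P_1\|P_0)\ge(1-o(1))\log N$. This proves (b).

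If the upper limit in the last assertion is finite, then (b) applies and shows that it is at least $\kappa$. Part (a) shows that $\kappa$ is attained. $\square$

### 4.2. Fixed patterns

We now choose the maps $h_j$. For $0\le M<M'$, summation by parts gives

$$\sum_{\substack{M<t\le M'\\ A_t\text{ rational}}}t^{-\nu}\ \ge\ \nu\int_{\max\{M,1\}}^{M'}\big(r(t)-r(M)\big)\,t^{-\nu-1}\,dt,\tag{11}$$

with the convention $r(0)=0$.

**Lemma 3.** *The maps $h_j$ can be chosen so that the following holds for all large $j$, with $N=N_j$. Under either hypothesis, and for every pattern with $r(t)\ge\delta t^\nu$ on $[\sqrt N,N]$:*

*(a) $\mathbb P_k(\sigma_t\ne0)\le p_t+N^{-4}$ for every $t$ in window $j$;*

*(b) if also $r(t)\ge\delta t^\nu$ on $[N,N^2]$, then $\mathbb P_k(V_j\ne k)\le2N^{-4}$.*

*Proof:* We choose the maps in order, with arbitrary choices for small $j$. The earlier maps determine the law of $\alpha_{1:N}$ for each hypothesis and each pattern. No constant below depends on the pattern.

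*Step 1: no history is likely.* A rational agent that probes takes each decision with conditional probability at most $1/2+\Delta/4\le3/4$. Hence every rational $A_t$ with $t>2$ takes each decision with conditional probability at most $1-p_t$.

For large $t$ we have $p_t=Kt^{1-2\nu}\ge Kt^{-\nu}$. By (11) with $M=0$, the sum of $t^{-\nu}$ over the rational agents with $t\le N$ is at least $(\nu\delta/2)\log N$. Since $K\nu\delta/2\ge12$, we obtain for large $j$

$$\max_x\mathbb P_k(\alpha_{1:N}=x)\le C\,N^{-K\nu\delta/2}\le N^{-11}.\tag{12}$$

*Step 2: an ideal schedule gives the right verdict.* Given the history $\alpha_{1:N}$, the decisions of the scheduled agents are independent. Their laws depend only on the hypothesis, the pattern and the schedule $\sigma$. So the conditional probability that $V_j\ne k$ is a function $f(\sigma)\in[0,1]$, which depends on $k$ and on the pattern but not on $h_j$.

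Call a random schedule *ideal* if its entries are independent, with $\sigma_t=1$ and $\sigma_t=-1$ each having probability $p_t/2$. We claim that under the assumption of (b), an ideal schedule satisfies

$$\mathbb Ef(\sigma)\le N^{-4}.\tag{13}$$

Take $k=1$, the other case being symmetric. Let $w_t=\theta t^{\nu-1}\le1$ and $X_t=\sigma_t(2\alpha_t-1)$. Under an ideal schedule, the $X_t$ are independent. Given $\sigma_t\ne0$, the variable $X_t$ takes the values $\pm1$. Its mean is 0 if $A_t$ is irrational and $\Delta/2$ if $A_t$ is rational. Therefore

$$\mathbb Ee^{-w_tX_t}=1+p_t\Big(\cosh w_t-1-\tfrac\Delta2\mathbf 1\{A_t\text{ rational}\}\sinh w_t\Big).$$

We use $\cosh w-1\le w^2$ and $\sinh w\ge w$ on $[0,1]$. Markov's inequality then gives

$$\mathbb Ef(\sigma)\le\mathbb Ee^{-\theta U_j}\le\exp\Big(K\theta^2\sum_{N<t\le N^2}\frac1t-\frac{K\theta\Delta}2\sum_{\substack{N<t\le N^2\\A_t\text{ rational}}}t^{-\nu}\Big).$$

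The first sum is at most $\log N$. To bound the second, put $a=1+1/(2\nu)<2$. For $N^a\le t\le N^2$ and large $N$, we have $\delta t^\nu\ge\delta N^{\nu+1/2}\ge2N$, and hence $r(t)-r(N)\ge\delta t^\nu/2$. By (11), the second sum is at least

$$\frac{\nu\delta}2(2-a)\log N=\frac{\delta(2\nu-1)}4\log N=\frac{4\theta}\Delta\log N.$$

The exponent is thus at most $-K\theta^2\log N=-4\log N$, which proves (13).

*Step 3: one map works for all patterns.* Draw the values $h_j(x)$, $x\in\{0,1\}^N$, as independent ideal schedules. Fix $k$ and a pattern with $r(t)\ge\delta t^\nu$ on $[\sqrt N,N]$. Let $F$ be either $f$ or one of the functions $\mathbf 1\{\sigma_t\ne0\}$.

The quantity $\sum_x\mathbb P_k(\alpha_{1:N}=x)F(h_j(x))$ is a sum of independent terms. By (12), the squared lengths of their ranges sum to at most $N^{-11}$. Hoeffding's inequality shows that the quantity exceeds its mean by more than $N^{-4}$ with probability at most $e^{-2N^3}$.

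Only the first $N^2$ entries of the pattern matter. So there are at most $2\cdot3^{N^2}(N^2+1)$ choices of $k$, the pattern and $F$. For large $j$, a union bound yields a map $h_j$ for which none of these deviations occurs. This map satisfies (a), and by (13) it satisfies (b). $\square$

**Theorem 2.** *Consider Model II with $\delta\in(0,1)$.*

*(a) If $1/2<\nu\le1$, then Algorithm II satisfies $E_n^{\rm II}\le(2K+3)\,n^{1-2\nu}$ for all large $n$.*

*(b) If $1/2<\nu\le1$ and $\chi<\infty$, then every policy satisfies $\limsup_n n^{2\nu-1}E_n^{\rm II}>0$.*

*(c) If $0<\nu<1/2$, then every policy satisfies $\liminf_nE_n^{\rm II}>0$.*

*Proof:* (a) Let $A_n$ belong to window $j+1$, and put $N=N_j$, so that $N^2<n\le N^4$. Then $[\sqrt N,N^2]\subset[n^{1/8},n]$. For a pattern that is dense at $n$, Lemma 3(b) therefore applies to window $j$, and Lemma 3(a) applies to window $j+1$.

A rational $A_n$ can err only if it is scheduled, if it deviates from the verdict, or if the verdict is wrong. Hence

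$$e_n^{(k)}\le(p_n+N^{-8})+p_n+2N^{-4}\le2Kn^{1-2\nu}+3/n.$$

Since $1/n\le n^{1-2\nu}$, this proves (a).

For (b) and (c), we use a random pattern. Let $\delta'=(1+\delta)/2$. Make $A_t$ rational with probability $\delta't^{\nu-1}$, independently of the other agents, and let the irrational agents toss fair coins.

For integer $t$, the mean of $r(t)$ is at least $\delta't^\nu$. By the Chernoff bound and a union bound, the pattern fails to be dense at $n$ with probability $O(n^{-2})$. Its error probabilities $\bar e_n^{(k)}$ are therefore at most $E_n^{\rm II}+O(n^{-2})$.

The action likelihoods are $\frac12+\delta't^{\nu-1}(q_k-\frac12)$, which are bounded away from 0 and 1. By (5), the laws $P_k$ of $\alpha_{1:N}$ satisfy

$$D(P_1\|P_0)\le C\sum_{t\le N}t^{2\nu-2}\,\mathbb E_1(q_1-q_0)^2,\tag{14}$$

where $C$ depends only on $\delta$. If $\nu<1/2$, then the right side is bounded in $N$. Lemma 1 then keeps $\max_k\bar e_n^{(k)}$ away from zero, which proves (c).

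In case (b), suppose that $\limsup_n n^{2\nu-1}E_n^{\rm II}<a<\infty$. By (1) and (14), $D(P_1\|P_0)\le C\chi a\log N+O(1)$. By Lemma 1, $D(P_1\|P_0)\ge(2\nu-1-o(1))\log N$. Hence $a\ge(2\nu-1)/(C\chi)$, which proves (b). $\square$

Theorem 2 also removes the knowledge assumptions of [1]. Suppose that the agents are irrational independently, with unknown probabilities $\xi_n\le\bar\xi$ for a known $\bar\xi<1$, and with arbitrary unknown biases $\eta_n\in[0,1]$. Take $\nu=1$ and $0<\delta<1-\bar\xi$. The resulting random pattern is dense at $n$ with probability $1-O(n^{-2})$, so Algorithm II has error $O(1/n)$. Applying (10) with the verdict as the test shows that the expected social belief also converges at rate $O(1/n)$.

### 4.3. Reactive agents

Put $\gamma=1-\log_2(1+\xi)\in(0,1)$ and $s=1/\gamma>1$, so that

$$\Big(\frac{1+\xi}2\Big)^{s}=\frac12.\tag{15}$$

The following lemma measures how much the irrational agents can increase the probability of a rare event, under any policy.

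**Lemma 4.** *Fix a policy in Model III. For a history $x$, let*

$$\lambda(x)=1-\big(1-(1-\xi)q_1(x)\big)^s,$$

*and let $Q$ be the law of the decisions with action likelihoods $\lambda(x)$. Then $\lambda(x)\in J_1(x)$. Moreover, for every $f:\{0,1\}^N\to[0,\infty)$, some behavior satisfies*

$$\mathbb E_1f(\alpha_{1:N})\ge\big(\mathbb E_Qf^s\big)^{1/s}.$$

*Proof:* Write $J_1(x)=[z,z+\xi]$, so that $\lambda=1-(1-z)^s$. By convexity and (15),

$$(1-z)^s+(z+\xi)^s\ge2\Big(\frac{1+\xi}2\Big)^s=1.$$

Hence $z\le\lambda\le(z+\xi)^s\le z+\xi$. In particular, $\lambda\in J_1(x)$.

We claim that for all $w_0,w_1\ge0$,

$$\big(\lambda w_1^s+(1-\lambda)w_0^s\big)^{1/s}\le\max_{l\in J_1(x)}\big(l\,w_1+(1-l)\,w_0\big).\tag{16}$$

If $w_1\ge w_0$, then Minkowski's inequality bounds the left side by

$$w_0+\lambda^{1/s}(w_1-w_0)\le w_0+(z+\xi)(w_1-w_0),$$

which is the value at $l=z+\xi$. If $w_0\ge w_1$, it bounds the left side by

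$$w_1+(1-\lambda)^{1/s}(w_0-w_1)=w_1+(1-z)(w_0-w_1),$$

which is the value at $l=z$. This proves (16).

Set $F=f$ on histories of length $N$. On shorter histories, define

$$F(x)=\max_{l\in J_1(x)}\big(l\,F(x1)+(1-l)\,F(x0)\big).$$

The maximizers define a behavior for which $\mathbb E_1f=F(\varnothing)$. By (16), $F(x)^s\ge\lambda F(x1)^s+(1-\lambda)F(x0)^s$. Backward induction gives $F(\varnothing)^s\ge\mathbb E_Qf^s$. $\square$

**Theorem 3.** *Consider Model III with $\xi\in(0,1)$, and let $\gamma=1-\log_2(1+\xi)$.*

*(a) If $\xi\ge\Delta/(1+\Delta)$, then for every policy there are two behaviors such that $e_n^{(1)}$ under the first and $e_n^{(0)}$ under the second sum to at least $1-\Delta$ for every $n$.*

*(b) If $\xi<\Delta/(1+\Delta)$, then Algorithm III satisfies $E_n^{\rm III}\le4(m+1)\,n^{-\gamma}$ for every $n$.*

*(c) Every policy satisfies $\limsup_n n^\gamma E_n^{\rm III}>0$. Moreover, for every policy and every positive sequence $a_n=o(n^{-\gamma})$, there are a single behavior and a hypothesis $\mathcal H_k$ for which $\limsup_n e_n^{(k)}/a_n=\infty$.*

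*Proof:* (a) By (1), $(1-\xi)|q_1-q_0|\le(1-\xi)\Delta\le\xi$. So $J_0(x)$ and $J_1(x)$ intersect for every $x$. Choosing a common point gives two behaviors, one for each hypothesis, that produce the same law of the decisions. The two errors sum to the mean of $1-q_1+q_0$ under this law, which is at least $1-\Delta$.

(b) Let $A_n$ belong to a group of depth $i$. That group is active only if $i$ successive coin-tossing agents make prescribed decisions. Under any behavior, each does so with conditional probability at most $(1+\xi)/2$. Thus the group is active with probability at most $2^{-\gamma i}$.

The conditional mean of each probe decision is at least $(1-\xi)\Phi_1(B_*)$ under $\mathcal H_1$, and at most $(1-\xi)\Phi_0(B_*)+\xi$ under $\mathcal H_0$. These values lie at distance $g/2$ on the two sides of the threshold in step 3. By the Azuma–Hoeffding inequality, the average of the first $mi$ probes falls on the wrong side with probability at most $e^{-mig^2/2}\le2^{-\gamma i}$.

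Hence $E_n^{\rm III}\le2\cdot2^{-\gamma i}$. Since $n\le(m+1)2^{i+1}$, the claim follows.

(c) Write $E_n=E_n^{\rm III}$. We may assume that $E_n=O(n^{-\gamma})$. Let $\lambda$ and $Q$ be as in Lemma 4. Since $\lambda(x)\in J_1(x)$, the law $Q$ arises from a behavior under $\mathcal H_1$. We construct a behavior under $\mathcal H_0$ that imitates $Q$ except after histories at which the rational agent is likely to err.

Always $\lambda\le1-\xi^s$, and $\lambda\to1-\xi^s>1-\xi$ as $q_1\to1$. By (2), there is therefore $\epsilon>0$, independent of the policy, such that $1-q_1<\epsilon$ implies both $\lambda\ge1-\xi$ and $1-q_0\le\xi^s$. In that case,

$$(1-\xi)q_0\le1-\xi\le\lambda\le1-\xi^s\le(1-\xi)q_0+\xi,$$

so that $\lambda\in J_0(x)$.

Define $\lambda'(x)=\lambda(x)$ if $1-q_1(x)<\epsilon$, and let $\lambda'(x)$ be the midpoint of $J_0(x)$ otherwise. The law $Q'$ with these action likelihoods arises from a behavior under $\mathcal H_0$. The midpoint lies in $[\xi/2,1-\xi/2]$, so

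$$d(\lambda,\lambda')\le\log(2/\xi)\,\mathbf 1\{1-q_1\ge\epsilon\}.$$

Lemma 4 applied to $f=1-q_1$ gives $E_n^s\ge\epsilon^s\,Q\big(1-q_1(\alpha_{1:n-1})\ge\epsilon\big)$. By (5), the laws $Q_N,Q'_N$ of the first $N$ decisions satisfy

$$D(Q_N\|Q'_N)\le\epsilon^{-s}\log(2/\xi)\sum_{n\le N}E_n^s.$$

On the other hand, the errors of $A_{N+1}$ under both behaviors are $O(N^{-\gamma})$. Lemma 1 then gives $D(Q_N\|Q'_N)\ge(\gamma-o(1))\log N$. Therefore

$$\limsup_n n\,E_n^s\ge\frac{\gamma\,\epsilon^s}{\log(2/\xi)}>0.$$

Taking the power $\gamma=1/s$ proves the first assertion.

For the second assertion, suppose that every behavior has $\max_ke_n^{(k)}=O(a_n)$. The behaviors form a compact metrizable space in the product topology, and each $e_n^{(k)}$ is continuous on it. By Baire's theorem, there is $M$ such that the closed set of behaviors with $\max_ke_n^{(k)}\le Ma_n$ for all $n$ has an interior point.

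This set then contains every behavior that agrees with some $\eta^*$ on the histories of length less than some $t$, and we may take $\eta^*$ with values in $(0,1)$. Under $\eta^*$, every history of length $t$ has probability at least some $c>0$ under both hypotheses.

Given an arbitrary behavior, replace it by $\eta^*$ on the histories of length less than $t$. Conditioning on $\alpha_{1:t}$ shows that, for $n>t$, the original errors are at most $1/c$ times the new ones. Hence $E_n\le Ma_n/c$ for $n>t$, which contradicts the first assertion. $\square$

## 5. Numerical examples

The values in this section are evaluations of the formulas above.

First consider binary signals that match the true hypothesis with probability $p=2/3$, and let $\eta=1/2$. The infima in (6) are attained by following the signal. With $l=\xi/2+(1-\xi)p$, this gives

$$\kappa=\frac{1-p}{(2l-1)\log\frac l{1-l}}.$$

| $\xi$ | 0.1 | 0.3 | 0.5 |
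|---|---|---|---|
| $\kappa$ | 1.79 | 3.00 | 5.94 |

For the same signals and no irrational agents, the optimal constant within the class of policies of [11] is $\kappa_\star\approx11.6$. Thus a rational agent under Algorithm I has a smaller asymptotic error even when half of the population is irrational.

These signals have $\Delta=1/3$, so reactive agents prevent learning once $\xi\ge1/4$. The optimal exponent is about $0.862$ at $\xi=0.1$ and $0.737$ at $\xi=0.2$. It tends to about $0.678$, and not to zero, as $\xi$ increases to the threshold.

Next consider the Gaussian model of [1], with means 0 and 1 and unit variance. Here $\chi=e-1$ and $\Delta\approx0.383$. Although the LLR is unbounded, the random policy has error at least of order $n^{-1/2}$, while the optimal order in Model I is $1/n$. The threshold in Model III is about $0.277$. At $\xi=0.3$, therefore, no policy learns against all reactive behaviors. If the irrational agents do not react, then error $O(1/n)$ is achievable even when they form 99% of the population.

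## 6. Conclusions

We determined the best rates of sequential social learning under three descriptions of the irrational agents. When they toss known coins, the optimal error is $\kappa/n$ with $\kappa$ given by (6). When their behavior is arbitrary but fixed, a known positive fraction of rational agents still gives error $O(1/n)$. When they are randomly placed and react to the history, learning can be guaranteed only below a threshold, and there the optimal exponent is $1-\log_2(1+\xi)$.

Each model has its own policy, and the policies require cooperation among the rational agents. The maps $h_j$ of Algorithm II come from a probabilistic argument, and we have not given an efficient construction. The boundary case $\nu=1/2$ and the optimal constants in Theorems 2 and 3 are not settled here.
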